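# A Short Convergence Proof for EXTRA in Non-convex Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Pu state that EXTRA, with an explicit constant step-size, approaches the consensual stationary points of a smooth non-convex problem at a sublinear rate. We give a short proof of this theorem, valid on a range of step-sizes at least eight times as long. The proof factors the EXTRA recursion into two first-order filters and then uses only the triangle inequality and the descent lemma. We also examine their second-order theorem. Two examples show that it is false as stated, and we prove a corrected version without the stable manifold theorem.

## I. Introduction

Consider $m$ agents on an undirected graph who wish to solve

$$\min_{\xi\in\mathbb R^n} f(\xi),\qquad f(\xi)=\sum_{i=1}^m f_i(\xi).\tag{1}$$

Agent $i$ knows only the smooth, possibly non-convex function $f_i$, keeps a local estimate $x_i\in\mathbb R^n$, and communicates only with its neighbors.

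With a constant step-size, distributed gradient descent [2] is generally biased. **EXTRA** [3] and gradient tracking [4] remove the bias. Write $x=(x_1,\dots,x_m)$, $F(x)=\sum_i f_i(x_i)$ and $g^k=\nabla F(x^k)$. For mixing matrices $W,V$ and a step-size $\alpha>0$, **EXTRA** is

$$\begin{aligned}x^1&=Wx^0-\alpha g^0,\\ x^{k+2}&=(I+W)x^{k+1}-Vx^k-\alpha(g^{k+1}-g^k).\end{aligned}\tag{2}$$

The analysis in [3] assumes convexity. Hong [5] reached the non-convex case by constructing a potential function from an augmented Lagrangian and then bounding it from below. Alghunaim and Yuan [6] use two changes of variables and a similarity transformation. Peng, Farokhi and Pu [7] build a Lyapunov function for a two-timescale variant. Second-order guarantees for related methods rest on the stable manifold theorem [10]–[12].

The closest work is that of Qin and Pu [1], whose step-size bound involves the spectral radius $\lambda_1(P)$ of the matrix $P$ in (6) below. Their proof uses the inequality $\|Pz\|\le\lambda_1(P)\|z\|$. This fails, because $P(0,u)=(u,u)$ for $u\perp\mathbf 1$, as Li and Hu [8] observe for the same matrix. An equivalent norm restores contraction [8], but the equivalence constants then enter the step-size, so this repair does not by itself give the theorem of [1].

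This paper makes two contributions.

1. Theorem 3.1 contains the main convergence theorem of [1] and its rate. Instead of making $P$ contract in one step, we bound the whole trajectory at once. No auxiliary state, Lyapunov function or adapted norm is needed.
2. Theorem 3.2 is a corrected form of the second-order theorem of [1]. The original statement fails even for Gaussian initialization.

Splitting the iterates into average and disagreement, and applying the descent lemma to the average, is standard [1], [6]. Input–output bounds have been used for gradient tracking on strongly convex problems [4], [9]. The simplification here comes from Lemma 3.1.

Section II fixes the setting, Section III states the results, Section IV proves them, and Section V gives the counterexamples.

### A. Notation

Vector norms are Euclidean, and an $m\times m$ matrix $A$ acts on $\mathbb R^{mn}$ as $A\otimes I_n$. Let $J=\frac1m\mathbf 1\mathbf 1^\top$. The *average* $\bar x=Jx$ is orthogonal to the *disagreement* $\tilde x=x-\bar x$, which lies in $\mathcal N=\ker J$.

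A real or complex sequence $u=(u^k)_{k\ge0}$ is taken to be zero for $k<0$. We set

$$(Su)^k=u^{k-1},\qquad \Delta=I-S,\qquad \|u\|_N^2=\sum_{k=0}^N\|u^k\|^2 .$$

Note that $\|Su\|_N\le\|u\|_N$.

## II. Assumptions and Supporting Results

### A. Definitions and Assumptions

The assumptions are those of [1].

**Assumption 2.1 (Lipschitz continuity).** Every $\nabla f_i$ is $L$-Lipschitz. Hence so is $\nabla F$.

**Assumption 2.2 (Coercivity).** Every $f_i$ has compact sublevel sets. Hence $F$ is coercive and bounded below.

**Assumption 2.3 (Connectivity).** The graph is connected.

**Assumption 2.4 (Mixing matrices).** $W$ is symmetric, and $W_{ij}=0$ for distinct non-adjacent $i,j$. Moreover, $-I\prec W\preceq I$, $\ker(I-W)=\operatorname{span}\{\mathbf 1\}$, and $V=\theta I+(1-\theta)W\succ0$ for some $\theta\in(0,\frac12]$.

**Definition 2.1.** The set $\mathcal X_{c1}$ of *consensual first-order stationary points* consists of all $x$ with $\tilde x=0$ and $J\nabla F(x)=0$.

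### B. Algorithm Review and Supporting Results

We read (2) in two ways. First, $JW=JV=J$, so the vector $\bar x^{k+1}-\bar x^k+\alpha\bar g^k$ does not depend on $k$. It vanishes at $k=0$, and therefore

$$\bar x^{k+1}-\bar x^k=-\alpha\bar g^k.\tag{3}$$

Second, define the operator

$$D=I-(I+W)S+VS^2.\tag{4}$$

For $k\ge2$, (2) says that $(Dx)^k=-\alpha(g^{k-1}-g^{k-2})$. Since $D$ commutes with $J$ and $\nabla F$ is $L$-Lipschitz,

$$\|D\tilde x\|_N^2\le\|Dx\|_N^2\le c_0+(\alpha L)^2\|\Delta x\|_N^2,\tag{5}$$

where $c_0=\|x^0\|^2+\|x^0+\alpha g^0\|^2$ accounts for $k=0,1$.

## III. Main Results

### A. Properties of Mixing Matrices

As in [1], let $\lambda_1(P)$ be the spectral radius of

$$P=\begin{bmatrix}W-J&I\\ W-V&I-J\end{bmatrix},\qquad\text{and put}\quad\delta=1-\lambda_1(P).\tag{6}$$

**Lemma 3.1.** *Under Assumption 2.4, $\delta>0$. For every $N$ and every real sequence $u$ in $\mathcal N$,*

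$$\|\Delta u\|_N^2+\delta^2\|u\|_N^2\le 5\delta^{-2}\|Du\|_N^2.\tag{7}$$

### B. Convergence Guarantees of EXTRA

**Theorem 3.1.** *Let Assumptions 2.1–2.4 hold and let $0<\alpha\le\delta/(3L)$. For every $x^0$, the iterates (2) satisfy*

$$\sum_{k=0}^\infty\Big(\|(I-J)x^k\|^2+\|J\nabla F(x^k)\|^2\Big)<\infty.$$

*In particular, both terms tend to zero, and their averages over the first $k$ iterations are $\mathcal O(1/k)$. Moreover, $(x^k)$ is bounded and $\operatorname{dist}(x^k,\mathcal X_{c1})\to0$.*

**Remark 1.** The step-size condition of [1, Theorem 3.1] is

$$0<\alpha<\frac{1-\lambda_1(P)^2}{6L^4+6L^3+48L+1}.\tag{8}$$

The right side is less than $2\delta/(48L)=\delta/(24L)$. Thus Theorem 3.1 contains that theorem and its rate.

**Definition 3.1.** Let the $f_i$ be $C^2$. The set $\mathcal X_{c2}$ of *consensual second-order stationary points* consists of all $x\in\mathcal X_{c1}$ with $\sum_i\nabla^2f_i(x_i)\succeq0$. The points of $\mathcal X_{cs}=\mathcal X_{c1}\setminus\mathcal X_{c2}$ are the *consensual strict saddles*.

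**Theorem 3.2.** *Let Assumptions 2.1–2.4 hold, let the $f_i$ be $C^2$, and let $0<\alpha L<\min\{\delta/6,\lambda_{\min}(V)\}$. Draw $x^0$ from a distribution with a Lebesgue density.*

1. *Almost surely, $(x^k)$ does not converge to a point of $\mathcal X_{cs}$.*
2. *If every point of $\mathcal X_{cs}$ is isolated in $\mathcal X_{c1}$, then $\operatorname{dist}(x^k,\mathcal X_{c2})\to0$ almost surely.*

**Remark 2.** This range of step-sizes contains that of [1, Theorem 3.2]. That theorem asserts conclusion 2) for every nonatomic distribution and without the isolation hypothesis. Section V shows that neither of these two restrictions can be dropped.

## IV. Proofs

### A. Proof of Lemma 3.1

In an orthonormal eigenbasis of $W$, the matrix $P$ splits into $2\times2$ blocks. The block belonging to $\mathbf 1$ is nilpotent. Every other block is

$$\begin{bmatrix}\omega&1\\ \omega-v&1\end{bmatrix},\qquad -1<\omega<1,\quad v=\theta+(1-\theta)\omega\in(0,1).$$

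Its eigenvalues $r,s$ satisfy $r+s=1+\omega>0$, $rs=v$ and $(1-r)(1-s)=v-\omega>0$. So they are either complex conjugates of modulus $\sqrt v$, or both in $(0,1)$. Hence $\delta>0$. Also $|r|,|s|\le1-\delta$, and $a:=\operatorname{Re}r>0$.

Both sides of (7) are sums over coordinates in this basis. We may therefore assume that $u$ is a real scalar sequence and that

$$D=1-(1+\omega)S+vS^2=(1-sS)(1-rS).$$

Let $w=(1-aS)u$, which is the real part of $(1-rS)u$. Three uses of the triangle inequality give

$$\begin{aligned}\|Du\|_N&\ge(1-|s|)\,\|(1-rS)u\|_N\ge\delta\|w\|_N,\\ \|w\|_N&\ge(1-a)\|u\|_N\ge\delta\|u\|_N,\\ \|\Delta u\|_N&=\|w-(1-a)Su\|_N\le\|w\|_N+(1-a)\|u\|_N\le2\|w\|_N.\end{aligned}\tag{9}$$

The left side of (7) is thus at most $5\|w\|_N^2\le5\delta^{-2}\|Du\|_N^2$. ∎

### B. Proof of Theorem 3.1

Put $\ell=\alpha L\le\delta/3\le1/3$. The constants $c_1,c_2$ below do not depend on $N$.

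Let $d=\bar x^{k+1}-\bar x^k$. By (3), $\alpha\langle g^k,d\rangle=-\|d\|^2$. Since $\|\nabla F(\bar x^k)-g^k\|\le L\|\tilde x^k\|$, the descent lemma gives

$$\begin{aligned}2\alpha\big[F(\bar x^{k+1})-F(\bar x^k)\big]&\le-2\|d\|^2+2\ell\|\tilde x^k\|\,\|d\|+\ell\|d\|^2\\ &\le-(1-\ell)\|d\|^2+\ell^2\|\tilde x^k\|^2.\end{aligned}\tag{10}$$

Sum over $k<N$. As $F$ is bounded below and $\ell^2/(1-\ell)\le\delta^2$, we get $\|\Delta\bar x\|_N^2\le c_1+\delta^2\|\tilde x\|_N^2$. Adding $\|\Delta\tilde x\|_N^2$ to both sides yields

$$\|\Delta x\|_N^2\le c_1+E_N,\qquad E_N:=\|\Delta\tilde x\|_N^2+\delta^2\|\tilde x\|_N^2.\tag{11}$$

Now (7), (5) and (11) give

$$E_N\le5\delta^{-2}\big(c_0+\ell^2(c_1+E_N)\big)\le c_2+\tfrac59E_N.$$

So $E_N\le\frac94c_2$ for all $N$. By (11), both $\tilde x$ and $\Delta x$ are square-summable, and by (3) so is $\bar g$. This is the first claim.

Finally, (10) now bounds $F(\bar x^k)$ from above, so $(x^k)$ is bounded by coercivity. All its accumulation points lie in $\mathcal X_{c1}$ by continuity of $\nabla F$. ∎

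### C. Proof of Theorem 3.2

This part is not needed for Theorem 3.1. Let $B=V-W$. As in [1], **EXTRA** is the iteration $(x^k,y^k)=T^k(x^0,0)$ of the $C^1$ map

$$T(x,y)=\big(Wx+y-\alpha\nabla F(x),\ y-Bx\big)$$

on $\mathcal Z=\mathbb R^{mn}\times\mathcal N$. Its derivative is

$$M(x)(u,y)=\big(Wu+y-\alpha\nabla^2F(x)u,\ y-Bu\big).$$

A null set in $\mathcal Z$ may contain the whole slice $y=0$, so the general avoidance theorem of [10] does not suffice. The next lemma deals with the slice. It uses the classical Lyapunov–Perron method.

**Lemma 4.1.** *Let $\alpha L<\delta/6$. For every sequence $(x^k)$ and every $y^0\in\mathcal N$, the system $\zeta^{k+1}=M(x^k)\zeta^k$ has a bounded solution with $\zeta^0=(u^0,y^0)$ for some $u^0$.*

*Proof.* Let $\sigma=1-\delta/2$, and work in the Hilbert space of sequences with norm $|u|^2=\sum_k\sigma^{-2k}\|u^k\|^2$. Here $S$ has norm $1/\sigma$. Repeating (9) with this norm, first on finite sums, gives

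$$|Du|\ge\frac{\delta}{2\sigma}|w|,\qquad |w|\ge\frac{\sigma-a}{\sigma}|u|,\qquad |\Delta u|\le\Big(1+\frac{1-a}{\sigma-a}\Big)|w|\le3|w|.$$

Hence, on sequences in $\mathcal N$, the inverse $D^{-1}$ defined by forward substitution is bounded, and $S\Delta D^{-1}$ has norm at most $6/\delta$.

Given $u$, put $e^k=-\alpha\nabla^2F(x^k)u^k$ and $b=(0,y^0,0,0,\dots)$. Define

$$(\Gamma u)^k=-\sum_{j\ge k}\bar e^{\,j}+\big(D^{-1}(S\Delta\tilde e+b)\big)^k.$$

The forward shift has norm at most $\sigma$, so the first term has norm at most $|\bar e|/(1-\sigma)=2|\bar e|/\delta$. The two terms are orthogonal. Thus the affine map $\Gamma$ has Lipschitz constant at most $6\alpha L/\delta<1$, and it has a fixed point $u$.

This fixed point satisfies

$$\bar u^{k+1}-\bar u^k=\bar e^k,\qquad \tilde u^0=0,\qquad \tilde u^1=y^0+\tilde e^0,\qquad (D\tilde u)^{k+2}=\tilde e^{k+1}-\tilde e^k.$$

These identities say that $y^k:=u^{k+1}-Wu^k-e^k$ lies in $\mathcal N$, starts at the prescribed $y^0$, and obeys $y^{k+1}=y^k-Bu^k$. So $\zeta^k=(u^k,y^k)$ is a solution, and it tends to zero. ∎

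We now prove the theorem by an invariant-cone argument (cf. [13]). The unstable eigenvalue in Step 1 and the invertibility in Step 3 are obtained as in [1].

*Step 1: an expanding cone.* Let $x^*\in\mathcal X_{cs}$. The symmetric matrix

$$\mu I+(I-W)+B/\mu+\alpha\nabla^2F(x^*)$$

is positive definite for large $\mu$. For small $\mu>0$ its quadratic form is negative on some consensual vector. So it has a null vector $h\ne0$ for some $\mu>0$. Then $z_*=(h,-Bh/\mu)$ is an eigenvector of $M_*=M(x^*)$ with eigenvalue $1+\mu$.

Choose $\gamma\in(1,(1+\mu)^2)$ that is not a product of two eigenvalues of $M_*$. The linear map $X\mapsto M_*^\top XM_*-\gamma X$ is then invertible. Hence some quadratic form $Q$ on $\mathcal Z$ satisfies $Q(M_*z)=\gamma Q(z)+2\|z\|^2$. Substituting $z_*$ shows that $Q(z_*)>0$. By continuity, there is an open ball $O$ around $x^*$ such that

$$Q(Mz)\ge\gamma Q(z)+\|z\|^2\qquad(z\in\mathcal Z)\tag{12}$$

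whenever $M$ is an average of matrices $M(x)$ with $x\in O$.

*Step 2: trapped orbits.* Countably many such balls cover $\mathcal X_{cs}$. For claim 1) it is therefore enough to show that each Borel set

$$A=\{x^0:\ x^k\in O\text{ for all }k\ge K\}$$

is null. Orbits starting in $A\times\{0\}$ are bounded, since $y^k=x^{k+1}-Wx^k+\alpha g^k$. From time $K$ on, the difference of two such orbits evolves by matrices satisfying (12). If $Q$ were ever positive on this difference, it would grow geometrically. So $Q\le0$ on the difference for all $k\ge K$.

Suppose $A$ has positive measure, and let $x^0\in A$ be a Lebesgue density point. Every vector is then a limit of quotients $(p_j-x^0)/t_j$ with $p_j\in A$ and $t_j\downarrow0$. Passing to the limit, we see that every solution of

$$\eta^{k+1}=M(x^k)\eta^k\tag{13}$$

with $\eta^0\in\mathbb R^{mn}\times\{0\}$ satisfies $Q(\eta^k)\le0$ for all $k\ge K$.

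*Step 3: a contradiction.* Each $M(x)$ is invertible. Indeed, $M(x)(u,y)=0$ forces $y=Bu$ and $(V-\alpha\nabla^2F(x))u=0$, while $\alpha L<\lambda_{\min}(V)$. So (13) has a solution $z$ with $z^K=z_*$.

By (12), $\|z^k\|\to\infty$. Since the matrices $M(x)$ are uniformly bounded, (12) also gives $Q(z^{k+1})\ge\|z^k\|^2\ge c\|z^{k+1}\|^2$ for $k\ge K$ and some $c>0$.

Lemma 4.1 provides a bounded solution $\zeta$ such that $\zeta^0$ and $z^0$ have the same second component. Then $\eta=z-\zeta$ starts in $\mathbb R^{mn}\times\{0\}$, yet

$$Q(\eta^k)\ge c\|z^k\|^2-\mathcal O(\|z^k\|)\to\infty.$$

This contradicts Step 2 and proves claim 1).

For claim 2), the proof of Theorem 3.1 shows that $(x^k)$ is bounded and $x^{k+1}-x^k\to0$. Its accumulation points therefore form a connected subset of $\mathcal X_{c1}$. If this subset contains an isolated point of $\mathcal X_{c1}$, the sequence converges to that point. By claim 1), almost surely no accumulation point lies in $\mathcal X_{cs}$. ∎

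## V. Examples

Both examples satisfy Assumptions 2.1–2.4 and apply to every step-size allowed in [1, Theorem 3.2].

**Example 1 (A nonatomic distribution is not enough).** On any network, let $f_i(a,b)=\frac12(a^2+b^2)+2\cos b$ for all $i$. Start all agents at the same point $(a,0)$, with $a$ uniform on $[0,1]$. This distribution is nonatomic. The iterates $x_i^k=((1-\alpha)^ka,0)$ always converge to the origin, which is an isolated strict saddle.

**Example 2 (A density is not enough).** We add a transverse direction to a spiral of the "Mexican hat" type [14]. Take $m=1$, so that (2) is gradient descent. Use cylindrical coordinates $(1+t,\phi,z)$ in $\mathbb R^3$.

For an unwrapped angle $\phi>0$, put $q=e^{-\phi}$ and $\tau=t-q$. The strip $|\tau|<q/2$ winds toward the unit circle without overlapping itself. Let $\chi$ be smooth, compactly supported in $(-\frac12,\frac12)$, and equal to $1$ near $0$. Set $G=\chi(\tau/q)(q^4+q\tau^2)$ on the strip and $G=0$ elsewhere. Its derivatives of order $j\le2$ are $\mathcal O(|t|^{3-j})$, so $G$ is $C^2$ for $|t|<1/4$.

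Define

$$p(\phi)=2+\sin9\phi,\qquad h=1+4(4p+p'),\qquad \Lambda(\phi)=e^{4\phi}p(\phi).$$

Let $f$ be a $C^2$ function equal to $G+\frac12h(\phi)z^2$ near the unit circle and to the squared norm outside a compact set. Since $h(\pi/9)=-3$, the point of the circle at angle $\pi/9$ is a strict saddle.

Fix $0<\alpha\le1/L$. For large $\phi_0$, consider the open set

$$U=\{\phi>\phi_0,\ |\tau|<q^3,\ |z|<e^{-\Lambda(\phi)}\}.$$

On $U$ we have $\partial_tf=2q\tau$ and $\partial_\phi f=-4q^4+\mathcal O(q^5)$. One gradient step therefore gives

$$\phi^+=\phi+4\alpha q^4+\mathcal O(q^5),\qquad \tau^+=(1-2\alpha q)\tau+\mathcal O(q^5),\qquad z^+=(1-\alpha h(\phi))z.$$

Since $\Lambda'=q^{-4}(h-1)/4$, it follows that $\Lambda(\phi^+)=\Lambda(\phi)+\alpha(h(\phi)-1)+\mathcal O(q)$. For large $\phi_0$ we obtain

$$|\tau^+|\le q^3-2\alpha q^4+\mathcal O(q^5)<(q^+)^3,\qquad |z^+|\le e^{-\alpha h(\phi)}|z|<e^{-\Lambda(\phi^+)}.$$

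So $U$ is forward invariant. Along any orbit in $U$, the angle increases to infinity with increments tending to zero. The orbit thus accumulates at every point of the circle, including the strict saddle. As $\mathcal X_{c2}$ is closed, $\operatorname{dist}(x^k,\mathcal X_{c2})\not\to0$ for all $x^0\in U$. This event has positive probability under any nondegenerate Gaussian distribution.

## VI. Conclusions

The first-order theorem of Qin and Pu follows from one factorization, three triangle inequalities and the descent lemma, and it holds whenever $\alpha L\le(1-\lambda_1(P))/3$. Their second-order theorem is false as stated. For $C^2$ objectives, it holds when the initial distribution has a density and the strict saddles are isolated.

## References

[1] L. Qin and Y. Pu, "Convergence analysis of EXTRA in non-convex distributed optimization," arXiv:2503.11104, 2025.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

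[3] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, 2015.

[4] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[5] M. Hong, "Decomposing linearly constrained nonconvex problems by a proximal primal dual approach: Algorithms, convergence, and applications," arXiv:1604.00543, 2016.

[6] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," arXiv:2110.09993, 2021.

[7] Z. Peng, F. Farokhi, and Y. Pu, "Two-timescale EXTRA for distributed smooth non-convex optimization," in *Proc. IEEE Conf. Decision and Control*, 2025.

[8] S. Li and J. Hu, "A retraction-free EXTRA method for decentralized optimization on the Stiefel manifold," arXiv:2604.23754, 2026.

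[9] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[10] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[11] M. Hong, J. D. Lee, and M. Razaviyayn, "Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks," in *Proc. ICML*, 2018.

[12] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," *SIAM J. Optim.*, vol. 30, 2020.

[13] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[14] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.
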